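# The critical discount rate for hedging under multiple risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Long-dated liabilities are often discounted above the risk-free rate, on the grounds that some shortfall risk is acceptable. We determine how large this spread can be when the $p$th moment of the shortfall is constrained at every date and wealth has no lower bound. We first treat complete and incomplete regime-switching markets with a multiplicative stochastic benchmark, under moment assumptions. There is a critical spread $\gamma^*$, a weighted Chernoff exponent: below it the hedging price stays bounded above as the horizon grows, and above it the price grows exponentially. We then consider i.i.d. returns with a risk premium and a fixed liability at date $n$, with an interiority condition if the market is incomplete. Here we find the minimal risk up to constant factors, over an explicit range of initial capital. It is governed by the discount factor $e^{-\gamma^*n}n^{-\beta}$, where $\beta$ is a multiple of Bramson's constant $3/2$ that depends explicitly on market incompleteness. In the Black–Scholes model with Sharpe ratio $\theta$ and $p>1$, one has $\gamma^*=\theta^2/(2(1+\sqrt p)^2)$ and $\beta=3/(2\sqrt p)$.

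**Keywords** Multiple risk constraints · Shortfall risk · Asset–liability management · Chernoff information · Bramson correction

**Mathematics Subject Classification** 91G10 · 93E20 · 60F10

**JEL Classification** G11

## 1 Introduction

Pension plans and nuclear decommissioning funds commonly value their liabilities at a rate that includes a risk premium. The resulting reserve cannot finance the liabilities with certainty, and financial economists have criticized the practice [17]. It can be defended if the shortfall risk remains under control during the whole life of the fund. One would therefore like to know which discount rates are compatible with such control.

Jiao, Klopfenstein and Tankov [13] give this question a precise form. They extend the single-date theory of [8, 3] by looking for the cheapest portfolio that meets a shortfall constraint at each of $n$ dates. They obtain dynamic programming principles, and solve the European-style problem explicitly for exponential losses and in some risk-neutral cases. In their Sect. 5 they ask for the least risk, the largest discount rate and the smallest risk premium that are mutually compatible, and study these numerically for next-period constraints. Dual representations for related problems appear in [2, 4], and running constraints on the law of wealth lead to the mean-reflected equations of [6]. These works keep the horizon fixed.

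Long horizons are the subject of downside risk minimization [20, 12, 16, 18, 19], which identifies the best exponential decay rate of the probability of missing a benchmark. Related exponents for test supermartingales are studied in [10]. In that literature wealth is positive and risk is evaluated at one date. In [13] wealth may take any sign. This matters, because a manager can raise cash by accepting very large losses on rare events. If only the last date is monitored, doing so changes the exponential rate.

We study the loss function $(x^-)^p$, $p\ge1$, with constraints at all dates, and prove two results.

1. **The critical rate (Theorem 3.1).** In regime-switching markets, under moment assumptions, the price passes from bounded to exponentially large at a spread $\gamma^*$ given by a variational formula. Nonnegative portfolios suffice below $\gamma^*$. Thus the intermediate constraints remove the whole effect of unlimited indebtedness on the critical rate. The benchmark may be unhedgeable, and no differentiability of a limiting growth rate is assumed.

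2. **The minimal risk up to constants (Theorem 4.3).** For i.i.d. returns satisfying Assumption 4.1, the least risk of hedging a unit liability from capital $x$ is of order $d_n^p\,\Phi(x/d_n)$. Here $d_n=e^{-\gamma^*n}(1+n)^{-\beta}$, both $\beta$ and $\Phi$ are explicit, and $x/d_n$ ranges up to $e^{s\sqrt n}$ for an explicit $s>0$. At this precision indebtedness does help. In the Black–Scholes model, a nonnegative portfolio with capital $d_n$ has a risk larger by a factor of order at least $n^{1+\sqrt p}$.

The second result has the form of a Fisher–KPP front with the logarithmic delay found by Bramson [5]. Its proof borrows the comparison with a Dirichlet heat equation from [11] and the power transformation for incomplete markets from [21]. Two features are specific to hedging. The Dirichlet condition is produced by a strategy that restarts the fund after a loss. The matching lower bound comes from a pricing measure and a stopping time along which the total value of all $n$ tolerances can be bounded. To our knowledge, the divergence statement in Theorem 3.1 and both bounds in Theorem 4.3 are new. We do not prove convergence to a limiting profile.

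Section 2 describes the model. Section 3 identifies the critical rate, and Sect. 4 proves the sharp estimates. Section 5 returns to the questions of [13]. Two technical lemmas and the Black–Scholes computations are in the appendices.

## 2 Problem formulation and risk constraints

Fix $p\in[1,\infty)$ with conjugate exponent $q\in(1,\infty]$. All amounts are discounted at the risk-free rate. The filtration $(\mathcal F_k)$ is generated by an i.i.d. sequence $(\omega_k)_{k\ge1}$, and $\mathbb E_k=\mathbb E[\cdot|\mathcal F_k]$.

The regime $J_k$ is an irreducible aperiodic finite Markov chain, with $J_0$ deterministic and $J_k$ a fixed function of $(J_{k-1},\omega_k)$. A superscript $i$ indicates that $J_0=i$. We call a sequence *homogeneous* if its $k$th term is a fixed measurable function of $(J_{k-1},\omega_k)$. As in [13], there are two kinds of market.

**(C)** There is a homogeneous sequence $U_k>0$ with $\mathbb E_{k-1}[U_k]=1$ and $U_1\in L^q$ in every regime. A portfolio is an adapted process $M$ such that $(U_1\cdots U_kM_k)_k$ is a supermartingale.

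**(NC)** There is a homogeneous, arbitrage-free sequence of returns $R_k\in\mathbb R^d$. A portfolio is an adapted process with $M_k\le M_{k-1}+\pi_k\cdot R_k$ for some predictable $\pi$.

Let $\mathcal Z_n$ be the convex set of densities on $\mathcal F_n$ of equivalent martingale measures that belong to $L^q$. Under (C) it is the singleton $\{U_1\cdots U_n\}$. Under (NC) it is dense in $L^1$ among all equivalent martingale densities [14]. Write $Z_k=\mathbb E_k[Z]$. We use the following standard facts; see [9, Chaps. 5 and 7], with [14] and Fatou's lemma for the second.

**(F1)** If $Z\in\mathcal Z_n$ and $M$ is a portfolio with $M_n^-\in L^p$, then $(Z_kM_k)_{k\le n}$ is a supermartingale.

**(F2)** If $X\ge0$ is $\mathcal F_n$-measurable and $\mathbb E[ZX]\le x$ for all $Z\in\mathcal Z_n$, then some nonnegative portfolio has $M_0=x$ and $M_n\ge X$.

**Risk constraints** Given an adapted benchmark $S\ge0$, the shortfall of $M$ is $\Delta_k=(S_k-M_k)^+$. Let $\alpha>0$ be a tolerance and $\nu\in\mathbb R$ its growth rate. We consider:

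**(EU)** $\mathbb E[\Delta_k^p]\le\alpha e^{\nu k}$ for $k=1,\dots,n$.

**(SR)** $\sum_{k=1}^ne^{-\nu k}\,\mathbb E[\Delta_k^p]\le\alpha$.

**(NP)** $\mathbb E_{k-1}[\Delta_k^p]\le\alpha e^{\nu k}$ for $k=1,\dots,n$.

These are the European-style constraint, a path-dependent shortfall risk constraint and the next-period constraint of [13]. The corresponding infima of $M_0$ are $V_n^{EU}$, $V_n^{SR}$ and $V_n^{NP}$. Clearly $V_n^{EU}\le V_n^{SR}$. The price for the lookback constraint $\mathbb E[\max_ke^{-\nu k}\Delta_k^p]\le\alpha$ lies between these two, so our theorems cover it too.

The letters $c,C$ denote positive constants that do not depend on the horizon or the portfolio.

## 3 The critical discount rate

Let $I_k=A_1\cdots A_k$, where $A_k>0$ is homogeneous and has finite moments of all positive orders in every regime. In this section
$$S_k=e^{\gamma k}I_k .$$
This is the book value of a liability indexed to $I$ and discounted at the spread $\gamma$, in units of the initial reserve. For $a\in[0,1]$ put
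$$H_n^i(a)=\sup_{Z\in\mathcal Z_n^i}\mathbb E^i\big[(ZI_n)^a(e^{-\nu n}I_n^p)^{1-a}\big],\qquad \Lambda(a)=\lim_{n\to\infty}\frac1n\log H_n^i(a).$$
By Lemma A.1 the limit exists in $(-\infty,\infty]$ and does not depend on $i$, and
$$\gamma^*=\sup_{a\in[0,1]}\frac{-\Lambda(a)}{a+p(1-a)}\tag{3.1}$$
is finite. For $p=1$, $I\equiv1$ and $\nu=0$, it is the Chernoff information [7] per period between the historical measure and the martingale measures.

**Theorem 3.1** *Assume (C) or (NC), let $S$ be as above and let $\alpha>0$.*

1. *If $\gamma<\gamma^*$, then $\sup_nV_n^{SR}<\infty$, even if only nonnegative portfolios are allowed.*
2. *If $\gamma>\gamma^*$, then $V_n^{EU}\ge ce^{cn}-C$ for all large $n$.*

*Proof* Replacing $A_k$ by $e^\gamma A_k$ adds $\gamma(a+p(1-a))$ to $\Lambda(a)$, so we may take $\gamma=0$ and $S=I$. In part 1 we then have $\Lambda(a)<0$ for some $a$. In part 2 we have $\Lambda(a)>0$ for every $a$.

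*Part 1.* The numbers $H_k=H_k^{J_0}(a)$ are finite and summable by Lemma A.1. If $a=1$, superhedge each $S_k$ separately by (F2). If $a=0$, a large constant portfolio satisfies (SR) for all $n$, by dominated convergence.

Otherwise let $b=a/(1-a)$. Lemma A.2 gives nonnegative portfolios $M^{(k)}$, kept constant after date $k$, with initial value $H_k$ and
$$\mathbb E\big[e^{-\nu k}S_k^{p+b}(M_k^{(k)})^{-b}\big]\le H_k .$$
Since $\Delta_k^p\le S_k^{p+b}M_k^{-b}$ when $M_k>0$, the portfolio $\lambda\sum_{k\le n}M^{(k)}$ satisfies (SR) as soon as $\lambda^{-b}\sum_{k\ge1}H_k\le\alpha$. Its cost is bounded in $n$.

*Part 2.* Put $\Gamma_k=e^{-\nu k}S_k^p$ and $w_k=Z_kS_k/\Gamma_k$, so that $H_n(a)=\sup_Z\mathbb E[\Gamma_nw_n^a]$.

*Step 1: Finitely many densities.* We claim that there are $N$, $K$ and finite subsets of the $\mathcal Z_N^i$ such that, for each $i$ and each $a\in[0,1]$, one of their members satisfies
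$$\mathbb E^i\big[\Gamma_Nw_N^a\mathbf 1_{\{|\log w_N|\le K\}}\big]>3.\tag{3.2}$$
For fixed $a$ this follows from $\Lambda(a)>0$ and monotone convergence. It persists in a neighbourhood of $a$ by dominated convergence. It also persists when $(N,K)$ is replaced by $(jN,jK)$, by concatenating densities. Compactness of $[0,1]$ proves the claim.

From now on we count $N$ periods as one, keep only the constraints at these dates, and rename $n$ and $\nu$ accordingly. Let $K'$ bound the $L^q$ norms of the selected densities.

*Step 2: A stress scenario.* Let $g(w)=(1+w^{-\delta})^{-1/\delta}\le1\wedge w$, where $\delta>0$ and $e^{-\delta K^2}\ge2/3$. The function $y\mapsto\log g(e^y)$ has derivative $1/(1+e^{\delta y})$ and second derivative in $[-\delta,0]$. Hence
$$g(ww')\ge\tfrac23\,g(w)\,(w')^{a}\qquad\text{if } a=\frac1{1+w^\delta}\text{ and }|\log w'|\le K .$$
Construct $Z\in\mathcal Z_n$ recursively, taking for $Z_{k+1}/Z_k$ a density satisfying (3.2) with $i=J_k$ and $a=1/(1+w_k^\delta)$. Then $W_k=\Gamma_kg(w_k)$ satisfies $\mathbb E_k[W_{k+1}]\ge2W_k$. The probability $\hat{\mathbb P}$ with density process $\prod_{j\le k}W_j/\mathbb E_{j-1}[W_j]$ therefore obeys
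$$\frac{d\hat{\mathbb P}}{d\mathbb P}\Big|_{\mathcal F_k}\le C2^{-k}\min(\Gamma_k,Z_kS_k).\tag{3.3}$$

*Step 3: The constraints force solvency in this scenario.* Let $M$ satisfy (EU). For $1\le k<n$ set
$$B_k=\Big\{\Delta_k\le S_k/2,\quad \mathbb E_k[\Delta_{k+1}^p]^{1/p}\le S_k/(4K')\Big\}.$$
The first bound in (3.3) and Markov's inequality give
$$\hat{\mathbb P}(B_k^c)\le C2^{-k}e^{-\nu k}\,\mathbb E[\Delta_k^p+\Delta_{k+1}^p]\le C2^{-k}.$$
So there is $k_0$, independent of $n$ and $M$, such that $\Omega_k=B_{k_0}\cap\dots\cap B_k$ has $\hat{\mathbb P}(\Omega_k)\ge1/2$ for $k_0\le k<n$.

Let $v_k=\mathbb E[Z_kM_k\mathbf 1_{\Omega_k}]$. We have $M_{k+1}^+\le M_{k+1}+\Delta_{k+1}$, and $S_k\le2M_k$ on $\Omega_k$. By (F1) and the conditional Hölder inequality,
$$v_{k+1}\le\mathbb E[Z_{k+1}M_{k+1}^+\mathbf 1_{\Omega_k}]\le v_k+\tfrac14\mathbb E[Z_kS_k\mathbf 1_{\Omega_k}]\le\tfrac32v_k .$$
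Likewise $v_{k_0}\le\mathbb E[Z_{k_0}(M_{k_0}+\Delta_{k_0})]\le M_0+C$. The second bound in (3.3) gives
$$v_{n-1}\ge\tfrac12\mathbb E[Z_{n-1}S_{n-1}\mathbf 1_{\Omega_{n-1}}]\ge c2^n .$$
Thus $M_0\ge c(4/3)^n-C$. ∎

**Remark 3.2** For (NP) with $\nu=0$, the critical spread is the superhedging rate $-\Lambda(1)$. Below this rate, the case $a=1$ of part 1 applies. Above it, (F1) and Hölder's inequality over the last period give $M_{n-1}\ge cS_{n-1}-C$. Hence $M_0\ge ce^{\gamma(n-1)}H_{n-1}(1)-C\to\infty$.

## 4 Sharp estimates in markets with independent returns

### 4.1 The minimal risk

In this section there is a single regime, and $\gamma^*$ is given by (3.1) with $I\equiv1$ and $\nu=0$. Let $\mathcal K$ be the space of one-period gains of zero cost. It is $\{\xi:U_1\xi\in L^1,\ \mathbb E[U_1\xi]=0\}$ under (C) and $\{\pi\cdot R_1:\pi\in\mathbb R^d\}$ under (NC).

Let $G$ range over the strictly positive elements of $1+\mathcal K$, and let $b>0$ and $a=b/(1+b)$. Lemma A.2 gives $\inf_G\mathbb E[G^{-b}]\le H_1(a)^{1+b}$. Hölder's inequality and (F1), applied to the portfolio $G_1\cdots G_n$, give $H_n(a)^{1+b}\le\mathbb E[G^{-b}]^n$. Since $H_n\ge H_1^n$, we obtain
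$$\gamma^*=\sup_{b>0,\;G}\frac{-\log\mathbb E[G^{-b}]}{b+p}.\tag{4.1}$$

**Assumption 4.1** We have $\gamma^*>0$. Under (NC), the supremum in (4.1) is attained with $G=1+\pi\cdot R_1$, where $\pi$ is interior to $\{\pi':1+\pi'\cdot R_1\ge0\text{ a.s.}\}$.

Under (C) this only means $U_1\not\equiv1$, and the supremum is then attained. Indeed, $\Lambda(a)=\log\mathbb E[U_1^a]$ is continuous, negative on $(0,1)$ and zero at the endpoints, and the best return is $G=U_1^{a-1}/\mathbb E[U_1^a]$.

Under (NC) the assumption holds whenever $R_1$ takes finitely many values and has nonzero mean. In that case the nonnegative elements of $1+\mathcal K$ form a compact set, and the supremum over $G$ in (4.1) tends to $0$ as $b\to0$ or $b\to\infty$.

Fix a maximizer $(b,G)$ and set
$$a=\frac b{1+b},\qquad\kappa=a+p(1-a),\qquad\zeta=\log G-\gamma^*,\qquad\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac{G^{-b}}{\mathbb E[G^{-b}]}=e^{p\gamma^*-b\zeta}.$$
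Over several periods, $\tilde{\mathbb P}$ denotes the product measure.

**Lemma 4.2** *Under Assumption 4.1, $U=e^{(p-1)\gamma^*-(1+b)\zeta}$ belongs to $\mathcal Z_1$, and*
$$d\tilde{\mathbb P}/d\mathbb P=UG=e^{\kappa\gamma^*}U^a .$$
*Under $\tilde{\mathbb P}$, the variable $\zeta$ is centred, has variance $s^2>0$, and $|\zeta|$ has a finite exponential moment.*

*Proof* We have $U=G^{-1-b}/\mathbb E[G^{-b}]$, and the two identities follow from the definitions. Under (C), $U=U_1$. Under (NC), interiority gives $G\ge c(1+|R_1|)$. So $U$ is bounded, and differentiating in $\pi$ yields $\mathbb E[UR_1]=0$. It follows that $\mathbb E[U]=\mathbb E[UG]=1$.

In both cases the function $b'\mapsto\log\mathbb E[G^{-b'}]+\gamma^*(b'+p)$ is finite near $b$, which gives the exponential moment. It is minimal at $b$, which gives $\tilde{\mathbb E}[\zeta]=0$. Finally, $s=0$ would force $G=1$ and $\gamma^*=0$. ∎

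Let $\Pi$ be the orthogonal projection in $L^2(\tilde{\mathbb P})$ onto $\{\xi/G:\xi\in\mathcal K\}\cap L^2(\tilde{\mathbb P})$. Under (C) this space consists of all centred variables. Under (NC) it is a finite-dimensional space of bounded centred variables. Define
$$\rho^2=\frac{\tilde{\mathbb E}[(\Pi\zeta)^2]}{s^2},\qquad r=\frac1{1-a\rho^2},\qquad\beta=\frac32\,\frac r{b+p},\qquad d_n=e^{-\gamma^*n}(1+n)^{-\beta}.$$
The number $\rho^2$ is the hedgeable share of the variance of $\log G$. It equals $1$ under (C). It is smaller than $1$ for a single risky asset whose return takes at least three values, because $\log G$ is then not affine in $1/G$.

The minimal risks attainable from capital $x$ are
$$\mathcal R_n^{EU}(x)=\inf_{M_0=x}\ \max_{1\le k\le n}\mathbb E[\Delta_k^p],\qquad\mathcal R_n^{SR}(x)=\inf_{M_0=x}\ \sum_{k=1}^n\mathbb E[\Delta_k^p].$$
Both are nonincreasing in $x$. Finally, let
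$$\Phi(z)=\begin{cases}(1+|z|)^p,&z<0,\\ (1+z)^{-b}\,\big(\log(e+z)\big)^r,&z\ge0.\end{cases}$$

**Theorem 4.3** *Assume (C) or (NC) with a single regime, and Assumption 4.1. For every $K\ge1$ there are $c,C,n_0$ with the following property. If $n\ge n_0$, $S_n=1$ and $0\le S_k\le Kd_{n-k}$ for all $k$, then for every $z\le e^{s\sqrt n}$,*
$$c\,d_n^p\,\Phi(z)\le\mathcal R_n^{EU}(zd_n)\le\mathcal R_n^{SR}(zd_n)\le C\,d_n^p\,\Phi(z).$$

In particular, the hedging price changes sign when $\alpha^{1/p}$ is of order $d_n$. Moreover, granting the tolerance afresh at each date is worth only a constant factor more than granting it once for all dates together. The proof occupies the rest of this section.

### 4.2 A one-period expansion

For small $\epsilon>0$, let $\zeta^\epsilon$ be $\zeta\mathbf 1_{\{|\zeta|\le\epsilon^{-1/2}\}}$ minus its $\tilde{\mathbb P}$-mean. Put
$$h_1=\Pi\zeta^\epsilon,\qquad h_2=\zeta^\epsilon-h_1,\qquad s_1^2=\rho^2s^2,\qquad s_2^2=(1-\rho^2)s^2 .$$
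Both $h_l$ are centred. The description of $\Pi$ and the exponential moment give
$$|h_l|\le C\big(1+|\zeta|\wedge\epsilon^{-1/2}\big),\qquad\tilde{\mathbb E}[h_l\zeta]=s_l^2+O(\epsilon),\qquad\tilde{\mathbb E}[h_l^2]=s_l^2+O(\epsilon).\tag{4.2}$$
If $\lambda=O(\epsilon)$ and $\epsilon$ is small, then $|\lambda h_l|\le1/2$ and
$$G(1+\lambda h_1)\in1+\mathcal K,\qquad U(1+\lambda h_2)\in\mathcal Z_1.\tag{4.3}$$
The first statement holds because $Gh_1\in\mathcal K$. For the second, $h_2=0$ under (C). Under (NC), $\mathbb E[Uh_2\xi]=\tilde{\mathbb E}[h_2\xi/G]=0$ for $\xi\in\mathcal K$, and $\mathbb E[Uh_2]=\tilde{\mathbb E}[h_2(1-(G-1)/G)]=0$.

**Lemma 4.4** *Fix $\mu,\mu'\in\mathbb R$, $L>0$ and $l\in\{1,2\}$. Let $u$ be smooth on $[t-1,t]\times[y-2\epsilon^{-1/2},y+2\epsilon^{-1/2}]$, with*
$$|\partial_y^i\partial_t^ju|\le L\epsilon^{i+2j}\qquad(1\le i+j\le3)\tag{4.4}$$
*there. Let $|\lambda|\le L\epsilon$, $|\upsilon|\le L\epsilon^2$ and $y'=y+\zeta+\mu'\log(1+\lambda h_l)+\upsilon$. Then, uniformly as $\epsilon\to0$,*
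$$\begin{aligned}&\tilde{\mathbb E}\Big[\mathbf 1_{\{|\zeta|\le\epsilon^{-1/2}\}}(1+\lambda h_l)^\mu e^{u(t-1,y')-u(t,y)}\Big]\\&\qquad=1-u_t+\frac{s^2}2(u_{yy}+u_y^2)+s_l^2\Big(\mu\lambda u_y+\frac{\mu(\mu-1)}2\lambda^2\Big)+O(\epsilon^3),\end{aligned}$$
*where the derivatives are taken at $(t,y)$.*

*Proof* On the indicated event, $|y'-y|\le2\epsilon^{-1/2}$ and $\epsilon(1+|\zeta|)$ is small. By Taylor's formula the integrand equals
$$1+u_y\zeta+(\mu+\mu'u_y)\lambda h_l-u_t+\tfrac12u_{yy}\zeta^2-\tfrac12\mu\lambda^2h_l^2+\tfrac12(u_y\zeta+\mu\lambda h_l)^2+O\big(\epsilon^3(1+|\zeta|)^3\big).$$
Removing the indicator from the expectation of this expression costs $O(\epsilon^3)$. Now use (4.2) and the fact that $\zeta$ and $h_l$ are centred. ∎

### 4.3 Proof of the upper bound

*Step 1: A supersolution.* Put $\eta=y/(s\sqrt t)$, $g(\eta)=\eta e^{-\eta^2/2}$ and $\chi(\eta)=\eta^{1/2}(1+\eta)^{-6}$. For a constant $D\ge1$, define
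$$\psi(t,y)=(t^{1/2}-Dt^{1/4})\,g(\eta)+t^{1/4}\chi(\eta),\qquad\mathcal H=\partial_t-\frac{s^2}2\partial_y^2-\frac3{2t}.$$
Since $g''+\eta g'=-2g$, we have
$$\mathcal H\psi=t^{-3/4}\Big(\frac D4g+\Xi\chi\Big),\qquad\Xi=-\frac54-\frac{\eta\chi'+\chi''}{2\chi}.$$
Here $\Xi\sim1/(8\eta^2)$ as $\eta\to0$ and $\Xi\to3/2$ as $\eta\to\infty$. We can therefore fix $D$ so large that
$$\mathcal H\psi\ge t^{-3/4}\big(g+\chi+\chi/(16\eta^2)\big).$$

Let $t\ge(2D)^4$ and $y\ge1$. Then $0<\psi\le t^{1/2}(g+\chi)$. Also $\psi\le C\sqrt y\,t^{1/4}\chi$, because $g\le C\eta^{1/2}\chi$. Hence
$$\mathcal H\psi\ge\big(t^{-5/4}+cy^{-5/2}\big)\psi.\tag{4.5}$$

Set $\epsilon=1/y+t^{-9/20}$. We check that $|\partial_y^i\partial_t^j\psi|\le C\epsilon^{i+2j}\psi$ for $i+j\le3$. Differentiating the second term of $\psi$ multiplies it by $O(y^{-i}t^{-j})$. Differentiating the first multiplies it by $O\big((1/y+(1+\eta)/\sqrt t)^{i+2j}\big)$. This suffices when $\eta\le t^{1/20}$. For larger $\eta$, use $(1+\eta)^6t^{1/2}g\le Ct^{1/4}\chi$. Consequently $u=r\log\psi$ satisfies (4.4) pointwise, with a fixed $L$.

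Choose $\bar y$ and $T$ so large that $\epsilon\le\epsilon_0$ for $t\ge T$ and $y\ge\bar y/2$, where $\epsilon_0$ is small enough for the estimates below. In particular, $\phi=e^{-by}\psi^r$ satisfies $\partial_y\log\phi\le-b/2$ on this region. For a constant $B$ chosen below, define
$$F_t(z)=\phi\big(t,\log(z\vee e^{\bar y})\big)\,(1+z^-/B)^p,\qquad z\in\mathbb R.$$

*Step 2: The strategy.* Let $t\ge T+1$, $\upsilon=\beta\log(1-1/t)$ and $\vartheta=e^{-\gamma^*+\upsilon}$. For each $z$ we exhibit $\xi\in\mathcal K$ such that
$$\vartheta^{-p}\,\mathbb E\big[F_{t-1}(\vartheta(z+\xi))\big]\le F_t(z)\big(1-c\,\mathbf 1_{\{z<e^{\bar y}\}}\big).\tag{4.6}$$

*Case $z=e^y$ with $y\ge\bar y$.* Using (4.3), take $z+\xi=zG(1+\lambda h_1)$ with $\lambda=u_y/(1+b)$. Then $\vartheta(z+\xi)=e^{y'}$, where $y'=y+\zeta+\log(1+\lambda h_1)+\upsilon$. The left side of (4.6) divided by $F_t(z)$ is
$$e^{-(b+p)\upsilon}\,\tilde{\mathbb E}\Big[(1+\lambda h_1)^{-b}\,\frac{e^{by'}F_{t-1}(e^{y'})}{\psi(t,y)^r}\Big].\tag{4.7}$$
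The numerator is always at most $\psi(t-1,y'\vee\bar y)^r$. So the integrand is at most $Ce^{C\epsilon_0|\zeta|}$, and the event $|\zeta|>\epsilon^{-1/2}$ contributes $O(\epsilon^3)$. Off this event $y'\ge y-2\sqrt y\ge y/2$, and monotonicity of $\phi$ bounds the numerator by $\psi(t-1,y')^r$.

Apply Lemma 4.4 with $\mu=-b$. The term involving $\lambda$ equals $-as_1^2u_y^2/2$, and $e^{-(b+p)\upsilon}=1+3r/(2t)+O(t^{-2})$. Thus (4.7) is at most
$$1+\frac{3r}{2t}-u_t+\frac{s^2}2\Big(u_{yy}+\frac{u_y^2}r\Big)+C\epsilon^3=1-r\frac{\mathcal H\psi}\psi+C\epsilon^3,$$
with $C$ independent of $T$ and $\bar y$. Since $\epsilon^3\le4(y^{-3}+t^{-27/20})$, inequality (4.5) makes this at most $1$ for small $\epsilon_0$.

*Case $z<e^{\bar y}$.* The fund is restarted with the leveraged position $\xi=\frac bp(B+z^-)(G-1)$. Put $w=z+\xi$. By convexity of $G\mapsto G^{-b/p}$,
$$1-w/B\le(1+z^-/B)\big(1-\tfrac bp(G-1)\big)\le(1+z^-/B)\,G^{-b/p}.$$
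Fix $\delta\in(0,1)$ such that $(1-\delta)^{-p}e^{-(b+p)\gamma^*}+\delta\le e^{-(b/2+p)\gamma^*}$. For $B$ large enough,
$$F_{t-1}(\vartheta w)\le\phi(t-1,\bar y)\Big((1-\delta)^{-p}\big((1-w/B)^+\big)^p+\delta\Big).$$
Indeed, for $w\le\delta B$ the first term suffices. For $w>\delta B$ the second suffices, because $\partial_y\log\phi\le-b/2$.

For small $\epsilon_0$ we also have $\vartheta^{-p}\phi(t-1,\bar y)\le e^{(b/4+p)\gamma^*}\phi(t,\bar y)$. Since $\mathbb E[G^{-b}]=e^{-(b+p)\gamma^*}$, the left side of (4.6) is at most $e^{-b\gamma^*/4}F_t(z)$.

*Step 3: Summation.* Let $t_k=T+n-k$ and $x_k=C_0e^{-\gamma^*t_k}t_k^{-\beta}$, with $C_0$ chosen so that $Kd_{n-k}\le x_k\le Cd_{n-k}$. Starting from any $M_0$, set $M_{k+1}=M_k+x_k\xi$, where $\xi$ is the gain of Step 2 for $t=t_k$ and $z=z_k:=M_k/x_k$. This is a portfolio, since $\xi$ is measurable in $z$ and $\mathbb E[U|\xi|]\le C(1+|z|)$.

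We have $x_k/x_{k+1}=\vartheta$, so summing (4.6) yields
$$\sum_{k=1}^nx_k^p\,\mathbb E\big[F_{t_k}(z_k)\mathbf 1_{\{z_k<e^{\bar y}\}}\big]\le Cx_0^pF_{t_0}(z_0).$$
The bound $\psi\ge t^{1/4}\chi$ shows that $\inf_{t\ge T}\phi(t,\bar y)>0$. Therefore
$$\Delta_k^p\le x_k^p\big((1-z_k)^+\big)^p\le Cx_k^pF_{t_k}(z_k)\mathbf 1_{\{z_k<e^{\bar y}\}}.$$
Finally, $\psi\le y/s+\sqrt{y/s}$ gives $F_t\le C\Phi$. Multiplying the argument of $\Phi$ by a factor between two positive constants changes $\Phi$ by a bounded factor. This proves the upper bound, for all $z\in\mathbb R$. ∎

### 4.4 Proof of the lower bound

Put $r'=(1-a)r$. Then $1/r'=1+b(1-\rho^2)$ and $\kappa\beta=3r'/2$. Let
$$\psi_0(t,y)=t^{-3/2}\,y\,e^{-y^2/(2s^2t)},$$
which solves $\partial_t\psi_0=\frac{s^2}2\partial_y^2\psi_0$.

*Step 1: A tube.* Let $T$ be a new large constant, $n\ge T$ and $t_k=T+n-k$. Fix $y_0\in[s\sqrt T,s\sqrt n]$. There is a real $N\ge t_0+T$ such that the function $m(t)=t(N-t)/N$ satisfies $y_0=s\sqrt{m(t_0)}$. On $[T,t_0]$ we have $m\le t$ and $|m'|\le1$, and
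$$m_k:=m(t_k)\ge\tfrac12\big(T+\min(k,n-k)\big).\tag{4.8}$$
All constants below are independent of $y_0$. In Steps 1–3 they are also independent of $T$.

Now let $\eta=y/(s\sqrt m)$ and $f=f_-+f_+$, where
$$f_-=m^{-1/20}\eta^{-1/2},\qquad f_+=m^{-1/20}\eta^2 .$$
The *tube* is the set $\{y>0,\ f\le1\}$. It contains $(t_0,y_0)$ for large $T$. On the tube,
$$sm^{2/5}\le y\le sm^{21/40},\qquad y^2/(s^2t)\le m^{1/20}.\tag{4.9}$$
Set $\epsilon=m^{-2/5}$. On the tube, $1/y$ and $y/t$ are $O(\epsilon)$, and $1/t\le1/m\le\epsilon^2$. Hence $\log\psi_0$ and $\log f_\pm$ satisfy (4.4) on the box of Lemma 4.4 around each point of the tube with $t\ge T+1$.

Consider the generator of the Bessel bridge,
$$\mathcal A=-\partial_t+\frac{s^2}2\partial_y^2+s^2(\partial_y\log\psi_0)\,\partial_y,\qquad s^2\partial_y\log\psi_0=\frac{s^2}y-\frac yt .$$
Using $m'/m-2/t=-1/m$, one computes
$$\mathcal A(m^{-1/20}\eta^j)=m^{-21/20}\,\eta^j\Big(\frac{j(j+1)}{2\eta^2}-\frac j2+\frac{m'}{20}\Big).$$
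Taking $j=-1/2$ and $j=2$ gives
$$\mathcal Af\le4m^{-21/20}.\tag{4.10}$$

*Step 2: A pricing measure and a stopping time.* At a state $(t_k,y_k)$ in the tube, let $\lambda_k=r\,\partial_y\log\psi_0(t_k,y_k)$. Take $U,\zeta,h_2$ from period $k+1$, with $\epsilon=m_k^{-2/5}$, and define
$$Z_{k+1}=Z_kU(1+\lambda_kh_2),\qquad y_{k+1}=y_k+\zeta-\frac{\log(1+\lambda_kh_2)+(p-1)\beta\log(1-1/t_k)}{1+b},$$
starting from $Z_0=1$. Let $\tau$ be the first date $k+1\le n$ at which $|\zeta|>\epsilon^{-1/2}$ or $(t_{k+1},y_{k+1})$ lies outside the tube, with $\tau=\infty$ if there is none. After $\tau$ use $\lambda_k=0$.

By (4.3), $Z_n\in\mathcal Z_n$ and $Z_{k+1}\le2UZ_k$. By Lemma 4.2,
$$Z_k=\ell_k^{\,p-1}e^{(1+b)(y_0-y_k)}\quad\text{on }\{\tau>k\},\qquad\ell_k:=e^{\gamma^*k}(t_0/t_k)^\beta.\tag{4.11}$$

*Step 3: The weight of the tube.* Define
$$\Theta_k=\mathbf 1_{\{\tau>k\}}\Big(\frac{\psi_0(t_k,y_k)}{\psi_0(t_0,y_0)}\Big)^{r'}\prod_{j<k}(1+\lambda_jh_2)^a,$$
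where the $j$th factor uses period $j+1$. Let $\Theta'_{k+1}$ be defined like $\Theta_{k+1}$, but without requiring that the last state lie in the tube. Writing $f_k=f(t_k,y_k)$, we have $\Theta_{k+1}=\Theta'_{k+1}\mathbf 1_{\{f_{k+1}\le1\}}$.

For $\varphi\in\{1,f_-,f_+\}$, apply Lemma 4.4 with $\mu=a$ and $u=r'\log\psi_0+\log\varphi$. If $v=r'\partial_y\log\psi_0$, the term involving $\lambda_k$ equals $bs_2^2(vu_y-v^2/2)$. Since $s^2+bs_2^2=s^2/r'$ and $\psi_0$ solves the heat equation, we get
$$\tilde{\mathbb E}_k\big[\Theta'_{k+1}\varphi(t_{k+1},y_{k+1})\big]=\Theta_k\big((\varphi+\mathcal A\varphi)(t_k,y_k)+O(m_k^{-6/5})\big).$$
Now $\Theta_{k+1}\le\Theta'_{k+1}$ and $\Theta_{k+1}(1-f_{k+1})\ge\Theta'_{k+1}(1-f_{k+1})$. With (4.10), this gives
$$\tilde{\mathbb E}_k[\Theta_{k+1}]\le\Theta_k\big(1+Cm_k^{-21/20}\big),\qquad\tilde{\mathbb E}_k[\Theta_{k+1}(1-f_{k+1})]\ge\Theta_k\big(1-f_k-Cm_k^{-21/20}\big).$$
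By (4.8), both $f_0$ and $\sum_km_k^{-21/20}$ are $O(T^{-1/20})$. We can thus fix $T$ so that $y\ge1$ on the tube and
$$\tfrac12\le\tilde{\mathbb E}[\Theta_k]\le2,\qquad0\le k\le n.\tag{4.12}$$

*Step 4: The value of the liability and of the tolerances.* Let $g_k=y_ke^{-y_k^2/(2s^2t_k)}$, so that $e^{-1/2}y_0\le g_0\le y_0$. Lemma 4.2 and $\kappa\beta=3r'/2$ give
$$\mathbb E[Z_k^a\mathbf 1_{\{\tau>k\}}]=\ell_k^{-\kappa}\,\tilde{\mathbb E}\big[\Theta_k(g_0/g_k)^{r'}\big].\tag{4.13}$$
On $\{\tau>n\}$ we have $g_n\le y_n\le C$, because $m_n\le T$. Also $(p-1)(1-a)-\kappa=-1$ and $1/\ell_n\ge d_n$. Writing $Z_n=Z_n^{1-a}Z_n^a$ and using (4.11)–(4.13), we obtain
$$\mathbb E[Z_n\mathbf 1_{\{\tau>n\}}]\ge c_1d_n\,e^{y_0}y_0^{r'}.\tag{4.14}$$

Next, $1-a/q=\kappa/p$, so
$$\|Z_k\mathbf 1_{\{\tau>k\}}\|_q\le\|Z_k\mathbf 1_{\{\tau>k\}}\|_\infty^{\kappa/p}\;\mathbb E[Z_k^a\mathbf 1_{\{\tau>k\}}]^{1/q}.$$
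This includes the case $q=\infty$. Insert (4.11) and (4.13). The powers of $\ell_k$ cancel, because $(p-1)/p=1/q$. By (4.9), (4.12) and then (4.8),
$$\sum_{k<n}\|Z_k\mathbf 1_{\{\tau>k\}}\|_q\le Ce^{(1+b/p)y_0}y_0^{r'/q}\sum_{k<n}e^{-sm_k^{2/5}+m_k^{1/20}}\le Ce^{(1+b/p)y_0}y_0^{r'/q}.\tag{4.15}$$

*Step 5: Conclusion.* Let $M$ be a portfolio with $M_0=zd_n$ and $\sigma:=\max_k\|\Delta_k\|_p<\infty$. Apply (F1) at $\tau\wedge n$, and use $M_k\ge S_k-\Delta_k$, $S\ge0$ and $S_n=1$:
$$zd_n\ge\mathbb E[Z_n\mathbf 1_{\{\tau>n\}}]-\sum_{k<n}\mathbb E[Z_{k+1}\Delta_{k+1}\mathbf 1_{\{\tau>k\}}].$$
By Hölder's inequality and independence, the $k$th term is at most $2\sigma\|U\|_q\|Z_k\mathbf 1_{\{\tau>k\}}\|_q$. So (4.14) and (4.15) give
$$c_1e^{y_0}y_0^{r'}\le z+C\,\frac\sigma{d_n}\,e^{(1+b/p)y_0}y_0^{r'/q}.$$

There are constants $z_1\ge1$ and $n_0$ such that, for $n\ge n_0$, we have $z_1\le e^{s\sqrt n}$ and the equation $c_1e^{y_0}y_0^{r'}=2z$ has a solution $y_0\in[s\sqrt T,s\sqrt n]$ for each $z\in[z_1,e^{s\sqrt n}]$. For this choice,
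$$(\sigma/d_n)^p\ge ce^{-by_0}y_0^{r'}\ge cz^{-b}y_0^{(1+b)r'}\ge c\,\Phi(z),$$
because $(1+b)r'=r$ and $y_0\ge c\log(e+z)$.

For $z<z_1$, monotonicity in the capital gives $\sigma\ge cd_n$. In addition, $zd_n\ge\mathbb E[UM_1]\ge-\sigma\|U\|_q$. Together these give $\sigma^p\ge cd_n^p\Phi(z)$, which completes the proof of Theorem 4.3. ∎

## 5 Application to the discounting of long-term liabilities

Consider a unit payment at date $n$, carried at the spread $\gamma>0$ over the risk-free rate. The benchmark is $S_k=e^{-\gamma(n-k)}$ and the fund starts with the reserve $S_0$. This is the single-payment case of the benchmark in [13, Sect. 5]. Under European-style constraints, its least risk level is $\sigma_n=\mathcal R_n^{EU}(S_0)^{1/p}$.

**Corollary 5.1** *In a market satisfying the assumptions of Theorem 4.3, for fixed $\gamma>0$ and $n\to\infty$,*
$$\frac{\sigma_n}{S_0}\asymp\begin{cases}1,&\gamma\le\gamma^*,\\ e^{(\gamma-\gamma^*)n}\,n^{-\beta},&\gamma>\gamma^*,\end{cases}$$
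*where $\asymp$ means equality up to constant factors.*

*Proof* If $\gamma>\gamma^*$, then $S_k\le Kd_{n-k}$ for some $K$, and Theorem 4.3 applies with $z\in[0,K]$. If $\gamma\le\gamma^*$, the portfolio $M_k=S_0G_1\cdots G_k$ has $\mathbb E[\Delta_k^p]\le S_k^{p+b}\mathbb E[M_k^{-b}]\le S_0^p$. Conversely, (F1) at date $1$ gives $\|U\|_q\,\sigma_n\ge(e^\gamma-1)S_0$. ∎

So $\gamma^*$ is exactly the largest spread at which the risk stays proportional to the reserve at all horizons.

**Numerical illustration** The example in [13] uses the Black–Scholes model with $p=2$, a volatility of 20% and a risk-free rate of 3%. With continuous trading, Appendix B and Remark 3.2 give the following critical spreads per year. They do not depend on the length of the monitoring period.

| Expected stock return | Last date only | All dates (EU or SR) | Next-period |
|---|---|---|---|
| 5% | 0.50% | 0.09% | 0 |
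| 10% | 6.13% | 1.05% | 0 |
| 15% | 18.00% | 3.09% | 0 |

The 5% discount rate used there is a spread of 2%. To sustain it at all horizons in the sense of Corollary 5.1, the Sharpe ratio must be at least $0.2(1+\sqrt2)\approx0.48$, which corresponds to an expected return of about 12.7%. Looking at the last date alone would suggest 7%.

## Appendix A: Technical lemmas

**Lemma A.1** *The limit $\Lambda(a)$ exists in $(-\infty,\infty]$ and does not depend on the initial regime. If it is finite, so are all $H_n^i(a)$. The number $\gamma^*$ is finite.*

*Proof* Concatenating densities shows that $h_n=\min_iH_n^i(a)>0$ is supermultiplicative. By Fekete's lemma, $\frac1n\log h_n$ converges to its supremum. Choose $l$ such that all $l$-step transition probabilities of $J$ are positive. Using a fixed density over the first $l$ periods gives $h_{n+l}\ge c\max_jH_n^j(a)$. This proves the first two assertions.

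For the last, $\Lambda(0)<\infty$ by the moment assumption. Moreover, for fixed $Z^i\in\mathcal Z_1^i$ and every $a$,
$$\Lambda(a)\ge\log h_1\ge\log\min_i\mathbb E^i\big[\min(Z^iA_1,e^{-\nu}A_1^p)\big]>-\infty.\qquad∎$$

The next lemma is a case of the duality for power utility [15]. We include the short argument.

**Lemma A.2** *Let $b>0$ and $a=b/(1+b)$. Let $W>0$ be $\mathcal F_n$-measurable with $W\in L^{1+b}$, and put $H=\sup_{Z\in\mathcal Z_n}\mathbb E[WZ^a]$. Then some nonnegative portfolio has $M_0=H$ and $\mathbb E[W^{1+b}M_n^{-b}]\le H$.*

*Proof* By Hölder's inequality, the family $\{WZ^a:Z\in\mathcal Z_n\}$ is uniformly integrable. Komlós' theorem and concavity give a maximizing sequence that converges a.s. to some $Y\ge0$. Then $\mathbb E[WY^a]=H$, and $\mathbb E[W((1-\epsilon)Y+\epsilon Z)^a]\le H$ for all $Z\in\mathcal Z_n$ and $\epsilon\in(0,1)$.

The difference quotients increase as $\epsilon\downarrow0$. Monotone convergence yields $Y>0$ and $\mathbb E[ZWY^{a-1}]\le H$. Apply (F2) to $X=WY^{a-1}$, and note that $W^{1+b}X^{-b}=WY^a$. ∎

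## Appendix B: Computations in the Black–Scholes model

Let $p>1$ and let $\theta\ne0$ be the Sharpe ratio per period. Continuous trading between the dates gives (C), with $\log U_1$ normal of mean $-\theta^2/2$ and variance $\theta^2$. Hence $\Lambda(a)=-a(1-a)\theta^2/2$ and
$$\gamma^*=\frac{\theta^2}2\max_{b>0}\frac b{(1+b)(b+p)}=\frac{\theta^2}{2(1+\sqrt p)^2},\qquad b=\sqrt p,\qquad r=1+\sqrt p,\qquad\beta=\frac3{2\sqrt p}.$$
The return $G$ is that of the Merton portfolio with relative risk aversion $1+\sqrt p$.

**A constraint at the last date only** By Hölder's inequality and its equality case, the price of $e^{\gamma n}$ is $e^{\gamma n}-\alpha^{1/p}\|Z_n\|_q$. Since $\|Z_n\|_q=e^{n\theta^2/(2(p-1))}$, the critical spread is $\theta^2/(2(p-1))$. For $p=2$ this is $(1+\sqrt2)^2\approx5.8$ times $\gamma^*$.

**Nonnegative portfolios** Let $M\ge0$, $M_0=d_n$ and $S_n=1$. For $\lambda>0$ we have $\Delta_n^p+\lambda Z_nM_n\ge2^{-p}$ on $\{\lambda Z_n\ge1\}$.

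Take $\lambda=e^{-(p-1)\gamma^*n+(1+b)y}$ with $|y|=O(\log n)$. The event becomes $\{\zeta_1+\dots+\zeta_n\le y\}$. This sum is centred Gaussian under $\tilde{\mathbb P}$, so the event has $\mathbb P$-probability at least $ce^{-p\gamma^*n+by}n^{-1/2}$. Thus
$$\mathbb E[\Delta_n^p]\ge e^{-p\gamma^*n+by}\big(cn^{-1/2}-e^yn^{-\beta}\big).$$
Choosing $e^y=\frac c2n^{\beta-1/2}$ gives $\mathbb E[\Delta_n^p]\ge c'\,d_n^p\,n^{1+\sqrt p}$. A portfolio that attains the order $d_n^p$ of Theorem 4.3 must therefore become negative with positive probability when $n$ is large.
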